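# Sharp Worst-Case Errors for Iterative Model Error Updating in Linear Gaussian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an inverse problem is solved with an approximate forward model, the distribution of the model error can be re-estimated repeatedly from the current posterior. Calvetti, Dunlop, Somersalo and Stuart proved that, for linear Gaussian problems, this iteration converges when the model error is below a threshold, and they observed numerically that it improves the point estimate. We determine how inaccurate the iterates can be for linear Gaussian problems with finite-dimensional data.

Fix the prior. Let the model error have normalized size at most $\beta$ and rank at most $d$, where $d$ does not exceed the dimension of the unknown. The worst-case mean square error after $\ell$ updates is of order
$$\min\{d,\ 1+\ell(1-\beta^{-2})_+\}.$$
Thus $\beta=1$ is exactly the threshold for bounds independent of $d$ and $\ell$. For an infinite-dimensional unknown and unrestricted model error, the worst case is exactly $\frac14(1+\sqrt{\ell+1})^2$ times the error made by ignoring the data. For the limit of the iteration and for averaged iterates, the sharp factor is $4$. We also find the worst-case convergence rate of the covariances, and show that for every $\beta>1$ the means can diverge almost surely when the data are infinite dimensional.

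## 1. Introduction

Replacing an expensive forward model by a cheap one changes the posterior distribution of an inverse problem. A common remedy is to treat the difference between the models as extra noise, independent of the unknown. The statistics of this noise depend on what is known about the unknown, so it is natural to recompute them from the posterior and to repeat.

In practice such an iteration is stopped after finitely many steps, and a convergence theorem leaves three questions open:

1. How large can the error of an intermediate estimate be?
2. Can it be much larger than the errors of both the first estimate and the limit?
3. Which guarantees survive as the noise decreases and the dimension grows?

This article answers them for linear models with Gaussian prior and noise, by constructing examples and proving matching upper bounds.

### 1.1. Background

The enhanced error model of Kaipio and Somersalo [11] computes the statistics of the model error under the prior. Calvetti, Dunlop, Somersalo and Stuart [3] analyzed its iterated form. For linear Gaussian problems with finite-dimensional data, they proved geometric convergence of the means and covariances when a contraction constant is below one [3, Propositions 3.2 and 3.3]. For finite-dimensional unknowns they also proved convergence of the covariances, with no smallness condition and no rate [3, Proposition 3.5]. Their evidence on the accuracy of the estimates is numerical.

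Later work combines the iteration with transport maps [4], bounds the Kullback–Leibler error of non-iterated error models [5], and optimizes the mean and covariance of the error model [14]. We know of no earlier sharp bounds on the error of the iterates.

Several of our tools are classical. The recursion has the form of a Kalman filter fed the same observation at every step, and the existence of its limit is an instance of filter stability [1]. Our reduction uses the factorization associated with the matrix equation $X+A^*X^{-1}A=Q$ [7]. The upper bound for the covariances adapts the Halász-type argument behind the endpoint inequalities for exponential sums of Kós [12] and Denisov [6]; see [8]. Iterate averaging has been studied for other filter-based inversion methods in [10].

For the means, the endpoint inequalities give only a bound of order $d^2$. We obtain the sharp order $d$ from a trace inequality for nilpotent matrices, in the spirit of the relations between the real and imaginary parts of Volterra operators [9]. The transient growth that we find is analogous to that in the Kreiss matrix theorem [15] and in Steklov's problem [2], although we use neither result.

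### 1.2. Our Contribution

All results concern linear models with Gaussian prior and noise, with the truth drawn from the prior. The data are finite dimensional except in the last item.

- For every prior we determine, up to absolute constants, the worst-case mean square error in terms of the number of updates and the rank and size of the model error (Theorem 3.1).
- For infinite-dimensional unknowns and unrestricted rank, we find the exact growth rate in $\ell$. When the size is also unrestricted, we find the exact worst case at every step (Theorem 3.2).
- The limit and the average of the iterates have mean square error at most four times the total prior variance, and four is optimal (Theorem 4.1).
- The best convergence rate for the covariances that depends only on the rank is of order $\min\{1,d^2/\ell\}$ (Theorem 4.2).
- For every $\beta>1$ there is a problem with infinite-dimensional data whose covariances converge and whose means diverge almost surely (Proposition 4.3).

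### 1.3. Outline

Section 2 defines the worst-case errors and reduces the iteration to a least squares problem for a single matrix. Section 3 contains the examples and the matching upper bounds for the point estimates. Section 4 treats the behavior as $\ell\to\infty$, and Section 5 concludes.

## 2. Problem Formulation

We recall the algorithm in Subsection 2.1, define the classes of problems in Subsection 2.2, and give the reduction in Subsection 2.3. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. We write $N=\ell+1$ throughout.

### 2.1. The Iterative Algorithm

**Assumptions 2.1.**

(i) $X$ is a real separable Hilbert space and $u\sim\mathcal N(m_0,C_0)$. The operator $C_0$ is injective and trace class, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $\varphi_j$.

(ii) $Y$ is a finite-dimensional Euclidean space, and $\varepsilon\sim\mathcal N(0,\Gamma)$ is independent of $u$, with $\Gamma>0$.

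(iii) The accurate and approximate models $A_\star,A:X\to Y$ are bounded and linear. The data are $b=A_\star u+\varepsilon$.

Put $M=A_\star-A$ and $S=\Gamma+AC_0A^*$. The iteration of [3] is
$$
\begin{aligned}
K_\ell&=C_0A^*(S+MC_\ell M^*)^{-1},\\
C_{\ell+1}&=C_0-K_\ell AC_0,\\
m_{\ell+1}&=m_0+K_\ell(b-Am_0-Mm_\ell).
\end{aligned}\tag{1}
$$
The estimate $m_0$ ignores the data and has mean square error $\operatorname{tr}C_0$. The estimate $m_1$ is that of the enhanced error model.

### 2.2. Worst-Case Errors

Define the normalized operators
$$\tilde A=S^{-1/2}AC_0^{1/2},\qquad \tilde M=S^{-1/2}MC_0^{1/2}.$$
Fix the prior. Let $\mathcal P(d,\beta)$ be the class of all $(Y,\Gamma,A,A_\star)$ satisfying Assumptions 2.1 and
$$\operatorname{rank}M\le d,\qquad \|\tilde A\|\,\|\tilde M\|\le\beta .$$
Here $1\le d\le\dim X$ and $0<\beta\le\infty$; the value $\infty$ removes a constraint.

The contraction constant of [3], denoted there by $\beta\delta$, is
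$$\|M\|\,\sup_{B\ge0}\|C_0A^*(S+MBM^*)^{-1}\|.$$
In the norms $\|C_0^{-1/2}\cdot\|$ and $|S^{-1/2}\cdot|$ it equals $\|\tilde A\|\|\tilde M\|$. So $\beta<1$ is the smallness condition of [3] in a form that does not depend on coordinates.

For $\ell\ge1$, our main object is
$$\mathcal R_\ell(d,\beta)=\sup_{\mathcal P(d,\beta)}\mathbb E\|u-m_\ell\|^2 .$$
Taking $A=A_\star=0$ shows that $\mathcal R_\ell\ge\operatorname{tr}C_0$. The covariances have a limit $C_\infty$, as shown below. We let $\Delta_\ell(d,\beta)$ be the least $\Delta$ such that $C_\ell-C_\infty\le\Delta C_0$ throughout $\mathcal P(d,\beta)$.

The answers involve
$$\tau=\ell(1-\beta^{-2})_+,\qquad \rho=\Big(\sum_{j=0}^\ell\beta^{-2j}\Big)^{-1},$$
with $\tau=\ell$ and $\rho=1$ if $\beta=\infty$. These satisfy
$$\tau\le N\rho\le1+\tau. \tag{2}$$
This is clear for $\beta\le1$. For $a=\beta^{-2}<1$ it follows from $\rho=1-a+a^N\rho$ and $0\le Na^N\rho\le a$.

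### 2.3. Reduction to a Least Squares Problem

For a real square matrix $T$, define
$$G_\ell=\sum_{t=0}^\ell T^{*t}T^t,\qquad D_\ell=T^\ell G_\ell^{-1}T^{*\ell},\qquad E_\ell=T^\ell G_\ell^{-1}\sum_{t=0}^\ell T^{*t}.$$
Among the trajectories $g(t)=T^tx$, the one minimizing $\sum_{t=0}^\ell|g(t)-w|^2$ ends at $g(\ell)=E_\ell w$. We call it the *best fit* to $w$. Also,
$$\|D_\ell\|=\sup_{x\ne0}\frac{|T^\ell x|^2}{\sum_{t=0}^\ell|T^tx|^2}, \tag{3}$$
where $x$ may be taken real or complex.

With $R=T^{\ell+1}$ we have $G_{\ell+1}=G_\ell+R^*R$, and hence $(I+TD_\ell T^*)^{-1}RG_\ell^{-1}=RG_{\ell+1}^{-1}$. Therefore $D_0=E_0=I$ and
$$I-D_{\ell+1}=(I+TD_\ell T^*)^{-1},\qquad I-E_{\ell+1}=(I+TD_\ell T^*)^{-1}(I-TE_\ell). \tag{4}$$

The next two lemmas pass from inverse problems to matrices and back.

**Lemma 2.2.** *For each problem in $\mathcal P(d,\beta)$ there are an operator $T$ on $Y$, a contraction $U:Y\to X$ and a standard Gaussian vector $w$ in $Y$ such that, for all $\ell\ge0$,*
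$$m_\ell=m_0+C_0^{1/2}U(I-E_\ell)w,\qquad C_\ell=C_\infty+C_0^{1/2}UD_\ell U^*C_0^{1/2}. \tag{5}$$
*The operator $T$ has rank at most $d$, norm at most $\beta$, and spectral radius less than one. In particular, $C_\ell\to C_\infty$ and $m_\ell\to m_\infty=m_0+C_0^{1/2}Uw$.*

*Proof.* Write $C_\ell=C_0^{1/2}\tilde C_\ell C_0^{1/2}$, $m_\ell=m_0+C_0^{1/2}\tilde m_\ell$ and $\tilde b=S^{-1/2}(b-A_\star m_0)$. With $\Sigma_\ell=I+\tilde M\tilde C_\ell\tilde M^*$, the iteration becomes
$$\tilde C_{\ell+1}=I-\tilde A^*\Sigma_\ell^{-1}\tilde A,\qquad \tilde m_{\ell+1}=\tilde A^*\Sigma_\ell^{-1}(\tilde b-\tilde M\tilde m_\ell),$$
starting from $\tilde C_0=I$ and $\tilde m_0=0$. Since $\|\tilde A\|\le1$, induction gives $0\le\tilde C_{\ell+1}\le\tilde C_\ell$. Thus $\Sigma_\ell$ decreases to some $\Sigma\ge I$. Set
$$U=\tilde A^*\Sigma^{-1/2},\qquad T=-\Sigma^{-1/2}\tilde MU .$$
The bounds on the norms and the rank are immediate. Moreover, $\tilde C_\ell\to\tilde C_\infty=I-UU^*$ and $\Sigma=I+\tilde M\tilde C_\infty\tilde M^*$.

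The identity $\tilde C_\ell=\tilde C_\infty+UD_\ell U^*$ holds at $\ell=0$. If it holds at $\ell$, then
$$\Sigma_\ell=\Sigma^{1/2}(I+TD_\ell T^*)\Sigma^{1/2}, \tag{6}$$
and (4) gives it at $\ell+1$.

Let $\tilde\Gamma=S^{-1/2}\Gamma S^{-1/2}=I-\tilde A\tilde A^*$. By (6) at $\ell=0$, every $|\zeta|=1$ satisfies
$$\Sigma^{1/2}(I-\zeta T)(I-\zeta T)^*\Sigma^{1/2}=(\tilde A+\zeta\tilde M)(\tilde A+\zeta\tilde M)^*+\tilde\Gamma>0 .$$
So $T$ has no eigenvalue of modulus one. At $\zeta=1$ the right side is the covariance of $\tilde b$, so $w=(I-T)^{-1}\Sigma^{-1/2}\tilde b$ is standard Gaussian. If $\tilde m_\ell=U(I-E_\ell)w$, as is true at $\ell=0$, then (6) and (4) give
$$\tilde m_{\ell+1}=U(I+TD_\ell T^*)^{-1}\big((I-T)w+T(I-E_\ell)w\big)=U(I-E_{\ell+1})w .$$
This proves (5).

Finally, (6) gives $TD_\ell T^*\to0$, so $D_\ell\to0$ by (4). An eigenvalue with $|\lambda|>1$ would force $\|D_\ell\|\ge1-|\lambda|^{-2}$ by (3). Hence the spectral radius is less than one, and $E_\ell\to0$ because $G_\ell\ge I$. ∎

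**Lemma 2.3.** *Let $T$ be a $p\times p$ matrix with $\|T\|\le\beta$.*

(i) *If $kp\le d$, then $\mathcal R_\ell(d,\beta)\ge\|E_\ell\|^2(\sigma_1+\dots+\sigma_k)$.*

(ii) *If $p\le d$ and $T$ has spectral radius at most one, then $\Delta_\ell(d,\beta)\ge\|D_\ell\|$.*

*Proof.* Let $V:\mathbb R^p\to X$ be an isometry onto the span of $p$ of the vectors $\varphi_j$. For $\gamma>0$, set
$$A=V^*C_0^{-1/2},\qquad M=-TA,\qquad\Gamma=\gamma^2I. \tag{7}$$
These operators are bounded, $S=(1+\gamma^2)I$, and $\|\tilde A\|\|\tilde M\|=\|T\|/(1+\gamma^2)$. The vector $x=A(u-m_0)$ is standard Gaussian and independent of $u-m_0-C_0^{1/2}Vx$.

Since $S\ge I$, each iterate is continuous at $\gamma=0$, in mean square for $m_\ell$ and in norm for $\tilde C_\ell$. At $\gamma=0$ the inductions in Lemma 2.2 apply with $U=V$, $\Sigma=I$ and $w=x$. They give
$$m_\ell=m_0+C_0^{1/2}V(I-E_\ell)x,\qquad \tilde C_\ell=I-VV^*+VD_\ell V^*. \tag{8}$$
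Consequently,
$$\lim_{\gamma\to0}\mathbb E\|u-m_\ell\|^2\ge\mathbb E\|C_0^{1/2}VE_\ell x\|^2=\sum_j\sigma_j|E_\ell^*V^*\varphi_j|^2 .$$
For (i), apply this to the direct sum of $k$ copies of $T$. Choose $V$ to send a leading left singular vector of the $j$th copy of $E_\ell$ to $\varphi_j$.

For (ii), replacing $T$ by $sT$ with $s\uparrow1$ lets us assume that the spectral radius is less than one. For $L>\ell$ we have $\tilde C_\ell-\tilde C_\infty\ge\tilde C_\ell-\tilde C_L\ge0$, so (8) gives $\Delta_\ell\ge\|D_\ell-D_L\|$. Now let $L\to\infty$. ∎

## 3. The Error After Finitely Many Updates

We state the two main results in Subsection 3.1. The examples are constructed in Subsection 3.2, the upper bounds are obtained in Subsection 3.3, and the two are combined in Subsection 3.4.

### 3.1. Sharp Bounds

**Theorem 3.1.** *Let $\ell\ge1$ and $0<\beta\le\infty$, and let $1\le d\le\dim X$ be finite. Put $n=\min\{d,1+\tau\}$. For every prior satisfying Assumptions 2.1,*
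$$\mathcal R_\ell(d,\beta)\asymp\operatorname{tr}C_0+n\sum_{j\le d/n}\sigma_j .$$
*In particular, $n\sigma_1\lesssim\mathcal R_\ell(d,\beta)\lesssim n\operatorname{tr}C_0$.*

When the rank is unrestricted, the leading constant can be identified.

**Theorem 3.2.** *Let $\dim X=\infty$, $\ell\ge1$ and $0<\beta\le\infty$. For every prior satisfying Assumptions 2.1,*
$$\tfrac12\sqrt{1+\tau}\le\Big(\frac{\mathcal R_\ell(\infty,\beta)}{\operatorname{tr}C_0}\Big)^{1/2}\le\tfrac12\sqrt{1+\tau}+3, \tag{9}$$
*and*
$$\mathcal R_\ell(\infty,\infty)=\tfrac14\big(1+\sqrt{\ell+1}\big)^2\operatorname{tr}C_0. \tag{10}$$
*The upper bounds also hold when $X$ is finite dimensional.*

Thus the ratio $\mathcal R_\ell(\infty,\beta)/\operatorname{tr}C_0$ is bounded for $\beta\le1$, including the endpoint. For $\beta>1$ it is asymptotic to $\frac14(1-\beta^{-2})\ell$. For the enhanced error model, (10) gives the sharp factor $\frac14(1+\sqrt2)^2\approx1.46$.

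### 3.2. Examples

Our matrices are cyclic shifts in weighted norms. The best fit stays at a moderate distance from its target for most of the time, and concentrates a large error at the end of the interval. The following lemma quantifies this.

**Lemma 3.3.** *Let $1\le\beta<\infty$, and let $\omega:\mathbb Z_P\to(0,\infty)$ satisfy $\omega(t+1)\le\beta^2\omega(t)$ for all $t$. Put $W(s)=\sum_{j=0}^\ell\omega(s-j)$. Let $\mathcal H$ be a shift-invariant space of real functions on $\mathbb Z_P$ containing the constants. Let $h\in\mathcal H$ minimize $\sum Wh^2$ subject to $\sum h=1$. Then there is a matrix $T$ of size $\dim\mathcal H$ with $\|T\|\le\beta$, $T^P=I$ and*
$$\|E_\ell\|^2\ge\frac14\Big(1+N\frac{\sum\omega h^2}{\sum Wh^2}\Big).$$

*Proof.* Rescale $\omega$ so that $\sum Wh^2=N$. Define
$$Jf=\Big(\sum f,\ \sqrt\omega\,f\Big)\in\mathbb R\oplus\mathbb R^P,$$
and give $\mathcal H$ the Euclidean norm $|f|=|Jf|$. The shift $(Tf)(t)=f(t-1)$ has norm at most $\beta$.

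Let $e=(1,0)$, and let $Jw$ be its orthogonal projection onto $J\mathcal H$. Then $|w|\le1$, and fitting $w$ is equivalent to fitting $e$. The trajectory ending at $f$ has cost
$$\sum_{j=0}^\ell|JT^{-j}f-e|^2=N\Big(\sum f-1\Big)^2+\sum Wf^2 .$$
Subject to $\sum f=c$, the minimum is $N(c-1)^2+Nc^2$, attained at $f=ch$. Hence $E_\ell w=h/2$, whose squared norm is $\frac14(1+\sum\omega h^2)$. ∎

**Example 3.4 (The exact growth rate).** Let $1<\beta<\infty$ and $P>\ell$. Let $\mathcal H$ consist of all functions, and put $\omega(t)=\beta^{2t}$ for $0\le t<P$. Then $h$ is proportional to $1/W$. The quotient in Lemma 3.3 is therefore the average of $\omega/W$ with weights $1/W$.

For $\ell\le s<P$ we have $\omega(s)/W(s)=\rho$. For $0\le s<\ell$ we have $W(s)\ge\beta^{2(P-1)}$, while $W(\ell)$ does not depend on $P$. So the quotient tends to $\rho$ as $P\to\infty$. By (2),
$$\sup_{\|T\|\le\beta}\|E_\ell\|^2\ge\tfrac14(1+\tau). \tag{11}$$

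**Example 3.5 (Optimal dimension).** Suppose that $5\le n\le1+\tau$. We construct a matrix of size at most $n$ with $\|T\|\le\beta$ and $\|E_\ell\|^2\gtrsim n$.

Let $q=\lceil4N/n\rceil$. Since $n\le N$ and $n\le2\tau$,
$$q\le\frac{5N}n\le N,\qquad \frac1q\le\frac{1-\beta^{-2}}2\le\beta-1 .$$
Take $P=2N$, with representatives $-N<t\le N$. Put $x(t)=1+|t|/q$ and
$$\omega(t)=\begin{cases}x(t)^{-2},&-N<t\le0,\\ 1+\min\{t,N-t\}/q,&1\le t\le N.\end{cases}$$
Everywhere on the cycle, $\omega\ge x^{-2}$ and $\omega(t+1)\le(1+1/q)^2\omega(t)$.

We first show that
$$qx(s)^2/16\le W(s)\le3qx(s)^2. \tag{12}$$
The window defining $W(s)$ meets $\{1,\dots,N\}$ in $|s|$ consecutive points at one end of that set. These points contribute at most $|s|x(s)$, and at least $|s|+\lfloor s^2/4\rfloor/q\ge s^2/(4q)$. The other points contribute at most $1+q$. Furthermore, $\omega\ge1/4$ at the $N+q$ points $-q<t\le N$, and every window contains at least $q$ of them. So $W\ge q/4$, and (12) follows.

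Let $\nu=\lfloor N/q\rfloor$, and let $\mathcal H$ be the real trigonometric polynomials on $\mathbb Z_{2N}$ of degree less than $\nu$. Its dimension is $2\nu-1\le n$. It contains the Fejér kernel
$$f(s)=\frac1{2N\nu}\Big|\sum_{j=0}^{\nu-1}e^{i\pi js/N}\Big|^2\le\min\Big\{\frac\nu{2N},\frac N{2\nu s^2}\Big\}\le\frac4{qx(s)^2},$$
whose sum is one. Since $\sum x^{-2}\le3q$, the minimizer $h$ satisfies
$$\sum Wh^2\le\sum Wf^2\le144 .$$
By (12), $\sum x^2h^2\lesssim1/q$. The Cauchy–Schwarz and Hölder inequalities give
$$1\le\Big(\sum x^{-3/2}\Big)\Big(\sum x^{3/2}h^2\Big)\le5q\Big(\sum x^2h^2\Big)^{7/8}\Big(\sum x^{-2}h^2\Big)^{1/8}.$$
Hence $\sum\omega h^2\ge\sum x^{-2}h^2\gtrsim1/q$. Lemma 3.3, applied with $1+1/q$ in place of $\beta$, yields $\|E_\ell\|^2\gtrsim N/q\gtrsim n$.

**Example 3.6 (Unrestricted model error).** Let $T$ be the shift on all functions on $\mathbb Z_{\ell+2}$, normed by $Jf=(\sum cf,\sqrt\omega f)$. Here, for $\eta>0$,
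$$c(t)=1+\sqrt N\,\delta_{t\ell},\quad\omega(t)=\eta\quad(0\le t\le\ell),\qquad c(\ell+1)=0,\quad\omega(\ell+1)=1/\eta .$$
As in Lemma 3.3, fit $e=(1,0)$, and let $f$ be the initial state of the best fit. Its cost is at most $N$, the cost of the zero trajectory. Every site $s\ne0$ visits the site $\ell+1$ during the times $0,\dots,\ell$, so $f(s)^2\le N\eta$ for these sites.

Let $\eta\to0$. Comparison with trajectories starting at multiples of $\delta_0$ shows that $f(0)$ tends to the minimizer of $a\mapsto\sum_{t=0}^\ell(ac(t)-1)^2$. This minimizer is $\sum c/\sum c^2=1/2$. The first coordinate of $JT^\ell f$ therefore tends to $c(\ell)/2$, and
$$\sup_T\|E_\ell\|\ge\tfrac12(1+\sqrt N). \tag{13}$$

**Remark 3.7.** The overshoot can occur even when the limit is nearly exact. Multiply a matrix from Example 3.4 by a number slightly below one, so that its spectral radius is less than one. Use it in (7) with $X=\mathbb R^p$, $m_0=0$ and $C_0=V=I$. The contraction constant of [3] is then $\|T\|/(1+\gamma^2)\le\beta$ in the original norms.

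As $\gamma\to0$, we have $C_\infty\le C_L\to D_L$ for every $L$. So $C_\infty\to0$, the limiting gain tends to $I$, and (1) gives $m_\infty\to u$ in mean square. The estimate that neglects the model error tends to $u-Tu$, and has error variance at most $\beta^2$ in each direction. Yet the error variance of $m_\ell$ in one direction can be made to exceed $\tau/4$, while the algorithm reports $C_\ell\le I$.

### 3.3. Upper Bounds

We need one estimate in terms of the norm of $T$ and one in terms of its rank.

**Lemma 3.8.** *If $\|T\|\le\beta$, then $\|D_\ell\|\le\rho$ and $\|E_\ell\|\le\frac12\sqrt{1+\tau}+1$.*

**Proposition 3.9.** *Let $\operatorname{rank}T\le d$ and $\ell\ge1$. For every matrix $Z$ with $k$ orthonormal columns,*
$$\|(I-E_\ell)^*Z\|_{\rm HS}^2\le6k+32d .$$

The proposition places no restriction on the norm or the spectrum of $T$. Its proof uses the following lemma.

**Lemma 3.10.** *Let $L$ be a real nilpotent matrix with $L+L^*\ge-I$ and $\operatorname{rank}(L-L^*)\le r$. Then the eigenvalues $\kappa_j$ of $L+L^*$ satisfy $\sum_j(\kappa_j-2)_+\le4r$.*

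*Proof.* Put $H=I+\frac12(L+L^*)\ge\frac12I$. Then $I+L=H^{1/2}(I+\Omega)H^{1/2}$, where $\Omega$ is skew-symmetric of rank at most $r$. The symmetric part of $(I+\Omega)^{-1}$ is $(I+\Omega^*\Omega)^{-1}$. Nilpotency gives $\operatorname{tr}(I+L)^{-1}=\operatorname{tr}I$. Hence
$$\operatorname{tr}(H^{-1}-I)=\operatorname{tr}\Big(H^{-1}\big[I-(I+\Omega^*\Omega)^{-1}\big]\Big)\le2r,$$
because the bracket is a non-negative contraction of rank at most $r$. Since $\sum\kappa_j=0$, the left side equals
$$\sum_j\Big(\frac2{2+\kappa_j}-1+\frac{\kappa_j}2\Big)=\sum_j\frac{\kappa_j^2}{2(2+\kappa_j)}\ge\frac12\sum_j(\kappa_j-2)_+ .\qquad∎$$

*Proof of Lemma 3.8.* Every trajectory satisfies $\beta^{-j}|g(\ell)|\le|g(\ell-j)|$. With (3), this gives $\|D_\ell\|\le\rho$.

Let $g$ be the best fit to a unit vector $w$. As a sequence on $\{0,\dots,\ell\}$ it is orthogonal to $g-w$, so $\sum_t|g(t)-w/2|^2=N/4$. Therefore
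$$|g(\ell)|\le\rho\sum_{j=0}^\ell\beta^{-j}\Big(|g(\ell-j)-w/2|+\frac12\Big)\le\frac12\sqrt{N\rho}+\frac12\cdot\frac{1+\beta^{-1}}{1+\beta^{-N}} .$$
The last term is at most one, and (2) completes the proof. ∎

*Proof of Proposition 3.9.* For $t\ge0$, put $g(t)=T^tG_\ell^{-1}T^{*\ell}Z$. Let $y(t)=\delta_{t\ell}Z-g(t)$ for $0\le t\le\ell$, and $y(t)=0$ otherwise. Direct calculation gives
$$\sum_{t=0}^\ell T^{*t}y(t)=0,\qquad \sum_ty(t)=(I-E_\ell)^*Z,\qquad \sum_ty(t)^*y(t)=I-Z^*D_\ell Z. \tag{14}$$

Consider the block Gram matrix
$$\Theta(s,t)=\sum_{j\in\mathbb Z}y(j+s)^*y(j+t),\qquad0\le s,t\le\ell .$$
Let $L$ be its strictly lower block triangular part, which is nilpotent. We have $\Theta\ge0$, and its diagonal blocks are at most $I$ by (14). Hence
$$-I\le\Theta-I\le L+L^*. \tag{15}$$

We claim that $L-L^*$ has rank at most $4d$. Define $a(t)=\sum_{j=0}^{\ell-t}T^{*j}y(j+t)$. For $s\ge t$, multiply the first identity in (14) on the left by $g(s-t)^*$. This gives $\sum_{j=-t}^{\ell-t}g(j+s)^*y(j+t)=0$. Separating the negative values of $j$, we obtain
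$$g(s)^*a(t)=\sum_{j=-t}^{-1}g(j+s)^*g(j+t). \tag{16}$$
For $s>t$, only the indices $-t\le j\le\ell-s$ contribute to $\Theta(s,t)$, and for these $y(j+t)=-g(j+t)$. The terms with $j<0$ sum to the right side of (16). Those with $j\ge0$ sum to $-a(s)^*g(t)$. Thus, for $s>t$,
$$(L-L^*)(s,t)=g(s)^*a(t)-a(s)^*g(t). \tag{17}$$
By transposition, (17) also holds for $s<t$. It holds for $s=t$ because (16) is then symmetric.

The block row $(g(0),\dots,g(\ell))$ has rank at most $2d$: its first block contains the factor $T^{*\ell}$, and the others take values in the range of $T$. So (17) proves the claim.

By (15) and Lemma 3.10, the $k$ largest eigenvalues of $\Theta$ sum to at most $3k+16d$. Test $\Theta$ on the $k$ orthonormal columns of $N^{-1/2}(I,\dots,I)^*$. By Cauchy–Schwarz,
$$3k+16d\ge\frac1N\sum_{j=-\ell}^{\ell}\Big\|\sum_{s=0}^\ell y(j+s)\Big\|_{\rm HS}^2\ge\frac N{2\ell+1}\Big\|\sum_ty(t)\Big\|_{\rm HS}^2 .$$
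Since $N/(2\ell+1)\ge1/2$, the second identity in (14) gives the result. ∎

### 3.4. Proofs of the Sharp Bounds

*Proof of Theorem 3.1.* Put $r=\lfloor d/n\rfloor$, so that $1\le r$ and $rn\le d\le2rn$. If $n<5$, the lower bound follows from $\mathcal R_\ell\ge\operatorname{tr}C_0$. If $n\ge5$, combine this inequality with Example 3.5 and Lemma 2.3(i), taking $k=r$.

For the upper bound, (5) gives
$$\mathbb E\|m_\ell-m_0\|^2=\sum_j\sigma_j\pi_j,\qquad\pi_j=|(I-E_\ell)^*U^*\varphi_j|^2 .$$
Since $U$ is a contraction, $\sum_{j\le k}\pi_j$ is at most the sum of the $k$ largest squared singular values of $I-E_\ell$. Lemma 3.8 and Proposition 3.9 therefore yield
$$\sum_{j\le k}\pi_j\le\min\{7k(1+\tau),\ 6k+32d\}\lesssim k+\min\{kn,d\}\lesssim\sum_{j\le k}\big(1+n\mathbf 1_{j\le r}\big).$$
The $\sigma_j$ are non-increasing, so summation by parts gives
$$\mathbb E\|m_\ell-m_0\|^2\lesssim\operatorname{tr}C_0+n\sum_{j\le r}\sigma_j .$$
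Finally, $\mathbb E\|u-m_\ell\|^2\le2\operatorname{tr}C_0+2\mathbb E\|m_\ell-m_0\|^2$. ∎

*Proof of Theorem 3.2.* For $\beta>1$, the lower bounds follow from (11), (13) and Lemma 2.3(i) with $k\to\infty$. For $\beta\le1$, use $\mathcal R_\ell\ge\operatorname{tr}C_0$. By (5),
$$(\mathbb E\|u-m_\ell\|^2)^{1/2}\le(1+\|I-E_\ell\|)(\operatorname{tr}C_0)^{1/2},$$
so Lemma 3.8 gives the upper bound in (9).

It remains to prove the upper bound in (10). Put $v=u-m_0$, $\xi=(v,\varepsilon)$ and $e_k=u-m_k$. By (1),
$$e_0=v,\qquad e_{k+1}=(I-K_kA)v-K_k\varepsilon-K_kMe_k .$$
Define $e_k'$ by the same recursion, but using an independent copy $\xi_k=(v_k,\varepsilon_k)$ of $\xi$ to form the $k$th term. By induction, $e_k'$ has covariance $C_k$. Also, $\operatorname{Cov}(e_\ell',v_\ell)=(I-K_{\ell-1}A)C_0=C_\ell$. Hence
$$\mathbb E\|e_\ell'-v_\ell/2\|^2=\tfrac14\operatorname{tr}C_0 .$$
Write $e_\ell'-v_\ell/2=\sum_{k=0}^\ell\Phi_k\xi_k$ with deterministic linear maps $\Phi_k$. Then $e_\ell-v/2=\sum_{k=0}^\ell\Phi_k\xi$, and so
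$$\mathbb E\|e_\ell-v/2\|^2\le N\sum_{k=0}^\ell\mathbb E\|\Phi_k\xi\|^2=\tfrac N4\operatorname{tr}C_0 .$$
The triangle inequality gives (10). ∎

## 4. Convergence of the Iteration

Subsection 4.1 shows that the overshoot is transient and that averaging removes it. Subsection 4.2 gives the rate for the covariances. Subsection 4.3 shows that, with infinite-dimensional data, the overshoot can recur indefinitely.

### 4.1. The Limit and the Averaged Iterates

**Theorem 4.1.** *Let Assumptions 2.1 hold, with no restriction on $M$. If $\bar m$ is the average of any $k$ of the iterates $m_0,\dots,m_\ell$, then*
$$\mathbb E\|u-\bar m\|^2\le\Big(1+\sqrt{(\ell+1)/k}\Big)^2\operatorname{tr}C_0 .$$
*The average of all these iterates and the limit $m_\infty$ both have mean square error at most $4\operatorname{tr}C_0$. For every prior and every $\beta>1$, the constant $4$ is optimal over $\mathcal P(\dim X,\beta)$, both for the limit and as a bound for the full averages that is uniform in $\ell$.*

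*Proof.* For a fixed vector $w$, let $F_j=\min_x\sum_{t=0}^j|T^tx-w|^2$, with $F_{-1}=0$. Removing the last term from an optimal sum gives $F_j\ge F_{j-1}+|(I-E_j)w|^2$. Hence
$$\sum_{j=0}^\ell|(I-E_j)w|^2\le F_\ell\le N|w|^2 .$$
The average of any $k$ of the matrices $I-E_j$ therefore has norm at most $\sqrt{N/k}$. Both upper bounds now follow from Lemma 2.2 and the triangle inequality.

For optimality, use (7) with $T=sI$, where $1<s\le\beta$, and with $V$ mapping onto the span of $\varphi_1,\dots,\varphi_p$. Then $S+MC_\infty M^*=zI$, where $z>1$ and
$$z=1+\gamma^2+s^2-s^2/z .$$
This equation has exactly one root above $1$, and that root tends to $s^2$ as $\gamma\to0$. The fixed point equation for the mean gives
$$A(m_\infty-m_0)=\frac{(1-s)x+\varepsilon}{z-s}\longrightarrow-\frac xs,\qquad x=A(u-m_0).$$
The limiting mean square error is thus at least $(1+1/s)^2\sum_{j\le p}\sigma_j$. Let $s\downarrow1$ and $p\uparrow\dim X$. The claim for the full averages follows because they converge to $m_\infty$ in mean square. ∎

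In particular, averaging the last $\lceil N/2\rceil$ iterates keeps the mean square error below $6\operatorname{tr}C_0$. It retains geometric convergence for each fixed problem and needs no further model evaluations.

### 4.2. Convergence of the Covariances

**Theorem 4.2.** *For $\ell\ge1$, $0<\beta\le\infty$ and finite $1\le d\le\dim X$,*
$$\Delta_\ell(d,\beta)\asymp\min\{\rho,\ d^2/\ell\}.$$

*Proof.* By (5) and Lemma 3.8, $\Delta_\ell\le\rho\le1$. For the upper bound it remains to show that $\|D_\ell\|\lesssim d^2/\ell$ when $\ell\ge(d+1)^2$, with $T$ as in Lemma 2.2.

Lachance, Saff and Varga [13] proved that for each $k\ge1$ there is a polynomial $h$ of degree at most $k$ with
$$h(0)=1,\qquad h(1)=0,\qquad\max_{|z|\le1}|h(z)|=\Big(\sec\frac\pi{2k+2}\Big)^{k+1}.$$
This maximum is at most $e^{c/k}$ for an absolute constant $c$. Take $k=\lfloor\ell/(d+1)\rfloor\ge d+1$.

Since $\operatorname{rank}T\le d$, some polynomial $\prod_{i=0}^d(z-\lambda_i)$ with all $|\lambda_i|<1$ annihilates $T$. It divides the monic polynomial
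$$z^\ell\prod_{i=0}^dh(\lambda_i/z)=z^\ell-\sum_{t=0}^{\ell-1}a_tz^t .$$
Hence $T^\ell=\sum_{t<\ell}a_tT^t$. By (3), Cauchy–Schwarz and Parseval's identity,
$$\|D_\ell\|\le\sum_t|a_t|^2\le e^{2c(d+1)/k}-1\lesssim d^2/\ell .$$

For the lower bound we use Lemma 2.3(ii). If $\beta\le1$, the scalar $T=\beta$ gives $D_\ell=\rho$. If $\beta>1$, then by (2) it suffices to obtain $\|D_\ell\|\gtrsim\min\{1+\tau,d^2\}/\ell$. Now put $k=\min\{d,\lfloor\sqrt\tau\rfloor\}$. If $k\le1$, the scalar $T=1$ suffices.

For $k\ge2$, let $Tf=f(\cdot+1/\ell)$ act on the polynomials of degree less than $k$, with the norm of $L^2(0,1)$. Its spectral radius is one. Expansion in Legendre polynomials gives $f(s+1)^2\le k^2\int_s^{s+1}f^2$. So the logarithmic derivative of $\int_s^{s+1}f^2$ is at most $k^2$, and
$$\|T\|^2\le e^{k^2/\ell}\le e^{1-\beta^{-2}}\le\beta^2 .$$

Let $x_k$ be the largest zero of the Legendre polynomial $P_k$. It satisfies $x_k\ge x_2>1/2$ and, by Bruns' inequality [16, Theorem 6.21.2], $x_k\ge\cos\frac{2\pi}{2k+1}\ge1-5/k^2$. Let $f(s)$ be the multiple of $P_k(s-1)/(s-1-x_k)$ with $\int_0^2f^2=1$. Orthogonality gives $\int_0^2(2-s)f^2=1-x_k$. Consequently,
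$$|T^\ell f|^2=\int_1^2f^2\ge\frac12,\qquad\sum_{t=0}^\ell|T^tf|^2\le\int_0^2\big(1+\ell(2-s)\big)f^2\le1+\frac{5\ell}{k^2}.$$
Since $k^2\le\ell$, (3) gives $\|D_\ell\|\ge k^2/(12\ell)$, as required. ∎

### 4.3. Divergence with Infinite-Dimensional Data

For an orthogonal direct sum of problems, the iteration (1) is defined block by block. This gives it a meaning for the following example, in which $Y$ is infinite dimensional.

**Proposition 4.3.** *Let the prior satisfy Assumptions 2.1(i), with $\dim X=\infty$. Let $1<\beta<\infty$, and let $\eta_\ell>0$ tend to zero. There is a countable direct sum of finite-dimensional problems, each with $\|\tilde A\|\|\tilde M\|\le\beta$, such that $A$ and $A_\star$ are Hilbert–Schmidt, $\Gamma$ is injective and trace class, and $C_\ell$ converges in trace norm, but*
$$\limsup_{\ell\to\infty}\frac{\|u-m_\ell\|^2}{\eta_\ell\,\ell}=\infty\qquad\text{almost surely.}$$

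*Proof.* By increasing $\eta_\ell$, we may assume that $\eta_\ell\ell\to\infty$. By (11), there is $c=c(\beta)>0$ such that, for every large $\ell$, some $T$ with $\|T\|\le\beta$ has $\|I-E_\ell\|^2\ge2c\ell$.

We build the blocks successively. Let $\varphi_{i_j}$ be the first eigenvector not used before block $j$. Choose $\ell_j>\ell_{j-1}$ so large that such a $T$ exists at $\ell_j$ and $c\sigma_{i_j}\ge j^6\eta_{\ell_j}$. Apply (7) on the next unused eigenvectors, with $V$ sending a leading left singular vector of $I-E_{\ell_j}$ to $\varphi_{i_j}$. By (8), for small enough noise the centered Gaussian variable
$$Z_j=\langle m_{\ell_j}-m_0,\varphi_{i_j}\rangle$$
has variance at least $j^6\eta_{\ell_j}\ell_j$.

Multiplying the data of a block by a positive constant does not change its iterates. Sufficiently small constants make $A$ and $A_\star$ Hilbert–Schmidt and $\Gamma$ trace class. The upper bound in (10), applied to each block, shows that $m_\ell\in X$ almost surely. The covariances are non-negative, decreasing and trace class, so they converge in trace norm.

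Finally, $\mathbb P(Z_j^2\le j^2\eta_{\ell_j}\ell_j)\le j^{-2}$. By the Borel–Cantelli lemma, almost surely $\|m_{\ell_j}-m_0\|^2>j^2\eta_{\ell_j}\ell_j$ for all large $j$. Since $\|u-m_0\|$ is finite, the claim follows. ∎

## 5. Conclusions

In normalized form, the smallness threshold of [3] is exactly where uniform accuracy guarantees end. For $\beta\le1$, every iterate has mean square error at most a fixed multiple of the total prior variance. For $\beta>1$, the worst-case error grows linearly with the number of updates until it reaches a level set by the rank of the model error. With finite-dimensional data the growth is transient, and averaging the iterates removes it. With infinite-dimensional data it can prevent convergence. The covariances computed by the algorithm decrease throughout, and so do not reveal the overshoot.

These are worst-case results for the exact linear Gaussian iteration, and the extremal models were built for the purpose. We have not determined how much overshoot occurs for standard discretizations of partial differential equations, or whether averaging gives a similar guarantee for nonlinear models and particle approximations.
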